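\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Prob}{\mathsf{Prob}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\Sym}{\mathsf{Sym}}
\newcommand{\All}{\mathsf{All}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Min}{\mathsf{Min}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\comp}[1]{\langle #1\rangle}
\newcommand{\AX}{\mathbf{AX}}

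\title{Compositional Calculi of Uncertainty with a Coin:\\
A Classification and a Common Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider classes of monotone, positively affinely homogeneous
expectation operators on finite spaces that contain the point
evaluations and are closed under two-stage composition and limits. We
determine all such classes that have a coin, that is, an event whose
likelihood is precise and strictly between 0 and 1. They are ordinary,
upper, and lower expectations, the self-dual operators, two chains
defined by the avoidance of Dutch books, and the class of all operators.
For each fixed finite stack of these classes and their two-valued
counterparts, we give a sound and complete axiomatization of the logic
of linear likelihood inequalities and prove that satisfiability is
NP-complete. This treats probability, inner measures, belief functions,
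and upper probabilities together, and supplies an underlying result of
the kind conjectured by Halpern and Pucella. Without a coin there are
continuum many classes, some with undecidable logics.
\end{abstract}

\section{Introduction}

Many representations of uncertainty have been proposed, and it is
natural to ask how many there could be. An example shows one demand that
we might make of a representation. An urn holds 90 balls. Thirty are
red, and the others are black or white in unknown proportion
\citep{Ellsberg}. To a bet on the color of a ball we can assign its
upper expectation, the largest expected payoff compatible with this
information. Now suppose that the color of the first ball only
determines which bet will be played on a second urn of the same
description. We evaluate such an experiment by folding back: we value
the second-stage bets, and use these values as the payoffs of the first
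stage. A class of models is \emph{compositional} if folding back never
leads out of the class. Probability measures have this property, and so
do sets of probability measures. Belief functions, with their usual
expectation, do not, although they are obtained by stacking one
compositional class on another: a chance move is followed by a move
about which nothing is known.

Each of these representations has a logic. \citet*{FHM} (FHM below)
axiomatized reasoning about linear inequalities between probabilities,
and did the same for inner measures and belief functions. \citet{HP02}
(HP below) treated upper probabilities, using a characterization by set
covers due to \citet{AL}. In all four cases satisfiability is
NP-complete. HP closed with the conjecture that these results follow
from a single underlying one, and asked for a precise version.

In this paper we obtain such a result by classifying the compositional
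classes. By an \emph{expectation} we mean a monotone operator on the
gambles over a finite space that commutes with positive affine changes
of the payoff scale. A \emph{calculus} is a class of expectations that
contains the point evaluations and is closed under folding back and
under limits. It \emph{has a coin} if one of its members gives some event
and its complement likelihoods $t$ and $1-t$, with $0<t<1$. We prove the
following.
\begin{itemize}
\item The calculi with a coin form an explicit countable list
(Theorem~\ref{t:class}). No form of additivity, subadditivity, or
coherence is assumed. One extension theorem holds for all of them, and
the finite Anger--Lembcke theorem is an instance of it
(Theorem~\ref{t:ext}).
\item A \emph{tower}, that is, a finite stack of calculi each of which
has a coin or is two-valued, always collapses to at most three stages,
with at most one chance stage (Theorem~\ref{t:tower}).
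\item One axiom scheme, with two parameters, yields a sound and complete
axiomatization for every tower, with one extra axiom in the two-valued
case. For each fixed tower, satisfiability is NP-complete
(Theorems~\ref{t:compl} and~\ref{t:np}). The four logics in the
conjecture are special cases.
\item Exactly four calculi with a coin have logics that are not finitely
axiomatizable. Upper probability is one of them (Theorem~\ref{t:fin}).
\end{itemize}

The classification also explains the special position of upper
probability. The single urn above generates, by folding back and taking
limits, \emph{all} upper expectations on all finite spaces. Conversely,
if a calculus has a coin and the union of two null events is always
null, then all its members are upper expectations.

Most of the classes on our list are known individually; the point is
that there are no others. Our expectations are the functionals that
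represent invariant biseparable preferences \citep*{GMM}. The two chains
are graded forms of avoiding sure loss \citep{Walley}, and one of them
is the hierarchy of $k$-ambiguity aversion of \citet*{CFIL}. Related
weakenings of coherence are studied by \citet{PV}, and the demand that a
family of models be stable under folding back is considered by
\citet{SW}. Algebraically, a calculus is a closed clone of operations on
the reals. The two-valued calculi form a part of the lattice of
\citet{Post}, and our list turns out to be isomorphic to that part. We
use the classical method of studying operations through the relations
that they preserve \citep{Geiger}. \citet{Meyer} applies this method to
convex relations on the reals, in a setting where all the operations are
linear. On the logical side, the closest general result is that of
\citet{SP}, who derive complexity bounds for coalgebraic logics from a
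small-model property. That property is a hypothesis, to be checked for
each semantics. Here small models are a consequence of the closure
conditions.

Section~\ref{s:class} contains the classification, and
Section~\ref{s:tower} deals with towers. We define the logic in
Section~\ref{s:logic}, prove completeness in Section~\ref{s:compl}, and
settle the complexity in Section~\ref{s:dec}, where we also show what
happens when the hypotheses are weakened. Proofs not given in the text
are in Appendix~\ref{a:proofs}.

\section{Characterizing Calculi with a Coin}
\label{s:class}

All state spaces are finite and nonempty. A \emph{gamble} on $\Omega$ is
a function $X:\Omega\to\R$. An \emph{expectation} on $\Omega$ is a map
$E:\R^\Omega\to\R$ such that
\begin{itemize}
\item[\textbf{E1}.] $E(X)\le E(Y)$ whenever $X\le Y$;
\item[\textbf{E2}.] $E(aX+b)=aE(X)+b$ for all $a\ge0$ and $b\in\R$.
\end{itemize}
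These properties are common to the notions of expectation studied by
\citet{HP07}. The \emph{likelihood} of an event $A\subseteq\Omega$ is
$E(A)=E(1_A)$. The \emph{dual} of $E$ is the expectation
$E^d(X)=-E(-X)$, and $\delta_\omega$ denotes the evaluation
$X\mapsto X(\omega)$. We identify a probability measure with its
expectation.

By \textbf{E1} and \textbf{E2}, $\min X\le E(X)\le\max X$ and
$|E(X)-E(Y)|\le\max|X-Y|$. The Arzel\`a--Ascoli theorem therefore shows
that the expectations on $\Omega$ form a compact space under the metric
\[ d(E,F)=\max\{|E(X)-F(X)| : X\in[0,1]^\Omega\}, \]
and that convergence in this metric is pointwise convergence. If $E$ is
an expectation on $I$ and $F_i$ is an expectation on $\Omega$ for each
$i\in I$, then folding back gives the \emph{composite} expectation
\[ E\comp{F_i}(X)=E\bigl(i\mapsto F_i(X)\bigr). \]
Composition is continuous:
$d(E\comp{F_i},E'\comp{F'_i})\le d(E,E')+\max_i d(F_i,F'_i)$.

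\begin{definition}
A \emph{calculus} $\cC$ assigns to each $\Omega$ a set $\cC(\Omega)$ of
expectations on $\Omega$ such that
\begin{itemize}
\item[\textbf{C1}.] $\delta_\omega\in\cC(\Omega)$ for all
$\omega\in\Omega$;
\item[\textbf{C2}.] if $E\in\cC(I)$ and $F_i\in\cC(\Omega)$ for all
$i\in I$, then $E\comp{F_i}\in\cC(\Omega)$;
\item[\textbf{C3}.] $\cC(\Omega)$ is closed.
\end{itemize}
It \emph{has a coin} if $0<E(A)=1-E(\overline A)<1$ for some member $E$
and some event $A$. An expectation is \emph{Boolean} if all its
likelihoods are 0 or 1, and a calculus is Boolean if all its members are.
\end{definition}

One way to produce calculi is to impose laws. For integers $p,q\ge0$,
consider the law
\[ \mathbf{H}(p,q):\qquad
\text{if } \sum_{i=1}^pX_i\ge\sum_{j=1}^qY_j, \text{ then }
\sum_{i=1}^pE(X_i)\ge\sum_{j=1}^qE(Y_j). \]
Each such law holds for probability measures and is preserved by
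composites and limits. The law $\mathbf H(1,1)$ is \textbf{E1}. The law
$\mathbf H(2,1)$ amounts to subadditivity, and it holds exactly for the
\emph{upper expectations} $X\mapsto\sup_{\mu\in\cP}\mu(X)$, where $\cP$
is a nonempty set of probability measures \citep{Huber,Walley}. If $E(X)$
is the price at which an agent sells $X$, then $\mathbf H(n,0)$ says
that no $n$ sales lead to a sure loss. Passing to duals exchanges
$\mathbf H(p,q)$ and $\mathbf H(q,p)$.

The \emph{type} of a family of expectations is the set of pairs $(p,q)$
such that all its members satisfy $\mathbf H(p,q)$. Types are closed
downward, since some of the gambles can be taken to be 0. For a type
$T$, let $\cC_T$ consist of all expectations that satisfy the laws in
$T$, and let $\cB_T$ consist of the Boolean members of $\cC_T$.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
$\cC_T$ & members & pairs $(p,q)$ in $T$\\
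\hline
$\Prob$ & probability measures & all\\
$\Up$ & upper expectations & $q\le1$\\
$\Low$ & lower expectations & $p\le1$\\
$\Sym$ & expectations with $E=E^d$ & $p+q\le2$\\
$\sU_n$ $(2\le n\le\infty)$ & no sure loss from at most $n$ sales
 & $p,q\le1$, or $q=0$ and $p\le n$\\
$\sL_n$ $(2\le n\le\infty)$ & duals of members of $\sU_n$
 & $p,q\le1$, or $p=0$ and $q\le n$\\
$\All$ & all expectations & $p,q\le1$\\
\hline
\end{tabular}
\caption{The calculi with a coin. For $n=\infty$, any finite number of
sales is allowed.}
\label{tab}
\end{table}

\begin{lemma}\label{l:types}
The type of every family of expectations appears in Table~\ref{tab}. For
each $T$ in the table, $\cC_T$ is a calculus with a coin, $\cB_T$ is a
Boolean calculus, and both have type exactly $T$.
\end{lemma}

Our main result is that there is no other way to produce a calculus with
a coin.

\begin{theorem}\label{t:class}
If $\cC$ is a calculus with a coin and $T$ is its type, then
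$\cC=\cC_T$. Thus the calculi with a coin are exactly those of
Table~\ref{tab}, and these are pairwise distinct.
\end{theorem}

The inclusions can be read off from the types. They are generated by
\begin{gather*}
\Prob\subset\Up\subset\sU_\infty\subset\cdots\subset\sU_3\subset\sU_2
\subset\All,\\
\Prob\subset\Low\subset\sL_\infty\subset\cdots\subset\sL_3\subset\sL_2
\subset\All,\\
\Prob\subset\Sym=\sU_2\cap\sL_2 .
\end{gather*}

The proof is geometric. Given an expectation $E$ on $I$ and vectors
$v^i\in\R^k$ for $i\in I$, let $E\comp{v^i}$ be the vector whose $j$th
coordinate is $E(i\mapsto v^i_j)$. A set $K\subseteq\R^k$ is
\emph{invariant} under $\cC$ if $E\comp{v^i}\in K$ whenever $E$ belongs
to $\cC$ and all the $v^i$ belong to $K$. Say that $c\in\R^k$ has
\emph{shape} $(p,q)$ if it has $p$ positive and $q$ negative entries.
For $c\ne0$,
\begin{equation}\label{e:half}
\{x: c\cdot x\ge b\}\text{ is invariant under }\cC
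\quad\text{iff}\quad\text{the shape of $c$ is in the type of }\cC .
\end{equation}
Indeed, invariance says that $\sum_jc_jX_j\ge b$ implies
$\sum_jc_jE(X_j)\ge b$. By \textbf{E2}, we can absorb each nonzero
factor $|c_j|$ into $X_j$, and the constant $b$ into one of these
gambles. What remains is $\mathbf H(p,q)$.

\begin{lemma}\label{l:half}
Every nonempty compact convex set that is invariant under a calculus is
an intersection of invariant closed half-spaces.
\end{lemma}

The reason is that, by \textbf{E2}, invariance survives magnification
about any point. Magnifying a convex body about a smooth boundary point
gives a half-space in the limit, and there are enough smooth points to
recover the body. The coin is what makes the relevant sets convex.

\begin{theorem}\label{t:ext}
Let $\cC$ be a calculus with a coin, of type $T$. Let $X_1,\dots,X_k$ be
gambles on $\Omega$, and let $z\in\R^k$. There is an $E\in\cC(\Omega)$
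with $E(X_j)=z_j$ for all $j$ if and only if
\begin{equation}\label{e:ext}
c\cdot z\ \ge\ \min_{\omega\in\Omega}\sum_{j=1}^kc_jX_j(\omega)
\qquad\text{for every $c\in\R^k$ whose shape is in $T$.}
\end{equation}
\end{theorem}

\begin{proof}
Necessity follows from \eqref{e:half}. For sufficiency, we first show
that $\cC(\Omega)$ is convex. Take a member $G$ of $\cC$ and an event
$A$ with $G(A)=t$ and $G(\overline A)=1-t$, where $0<t<1$. Applying
\textbf{E2} separately to the cases $x\ge y$ and $x<y$ gives
$G(x1_A+y1_{\overline A})=tx+(1-t)y$. By \textbf{C2}, $\cC(\Omega)$ is
closed under mixtures with weight $t$. Hence, for $F,F'\in\cC(\Omega)$,
the set of $s\in[0,1]$ with $sF+(1-s)F'\in\cC(\Omega)$ has a point
strictly between any two of its points. It is closed and contains 0 and
1, so it is $[0,1]$.

It follows that $K=\{(F(X_1),\dots,F(X_k)):F\in\cC(\Omega)\}$ is convex.
It is compact by \textbf{C3} and invariant by \textbf{C2}. If
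$z\notin K$, Lemma~\ref{l:half} gives an invariant half-space
$\{x:c\cdot x\ge b\}$ that contains $K$ but not $z$. By \eqref{e:half},
the shape of $c$ is in $T$. By \textbf{C1},
$\sum_jc_jX_j(\omega)\ge b>c\cdot z$ for all $\omega$, so \eqref{e:ext}
fails.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:class}]
Clearly $\cC\subseteq\cC_T$. Let $E\in\cC_T(\Omega)$ and $\epsilon>0$,
and choose gambles $X_1,\dots,X_k$ such that every gamble in
$[0,1]^\Omega$ is uniformly within $\epsilon$ of one of them. Since $E$
satisfies the laws in $T$, the numbers $z_j=E(X_j)$ satisfy
\eqref{e:ext}. So some $F\in\cC(\Omega)$ agrees with $E$ on all the
$X_j$, and then $d(E,F)\le2\epsilon$. By \textbf{C3},
$E\in\cC(\Omega)$. The remaining assertions follow from
Lemma~\ref{l:types}.
\end{proof}

When $\cC=\Up$, the $X_j$ are indicators, and $c$ is integral,
\eqref{e:ext} is the cover condition of Anger and Lembcke. HP show by
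example that a single set function can be subadditive, and have several
stronger properties, without being an upper probability. For a calculus
with a coin, much less than subadditivity suffices.

\begin{corollary}\label{c:up}
Let $\cC$ be a calculus with a coin.
\begin{itemize}
\item[(a)] If $E(A)=E(B)=0$ implies $E(A\cup B)=0$ for all members $E$
and all events $A,B$, then $\cC$ is $\Prob$ or $\Up$.
\item[(b)] If $E(A)+E(\overline A)>1$ for some member $E$ and some event
$A$, then $\cC\supseteq\Up$.
\end{itemize}
\end{corollary}

\begin{proof}
Each calculus in the table other than $\Prob$ and $\Up$ contains
$\min(x_1,x_2)$, the median of three numbers, or
$\max(x_1,\min(x_2,x_3))$. Each of these has two null singletons whose
union has likelihood 1. This proves (a). The hypothesis of (b) says that
$\mathbf H(0,2)$ fails, which leaves only $\Up$, the $\sU_n$, and
$\All$.
\end{proof}

In the urn example, red and its complement have likelihoods $1/3$ and
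$2/3$, while black and its complement have likelihoods $2/3$ and $1$. By
(b), the smallest calculus containing the urn is $\Up$.

\section{Combining Calculi}
\label{s:tower}

To reach belief functions we need to use different calculi at different
stages. The \emph{image} of an expectation $E$ on $\Omega$ under
$g:\Omega\to\Omega'$ is the expectation $X\mapsto E(X\circ g)$ on
$\Omega'$. A \emph{representation} is a family $\cR$ that satisfies
\textbf{C1} and \textbf{C3} and is closed under images. Every calculus
is a representation, since the image of $E$ is
$E\comp{\delta_{g(\omega)}}$.

For representations $\cR$ and $\cR'$, let $(\cR\circ\cR')(\Omega)$ be the
closure of the set of all composites $E\comp{F_i}$, where $I$ is any
state space, $E\in\cR(I)$, and $F_i\in\cR'(\Omega)$. This is a
representation that contains both $\cR$ and $\cR'$. A representation is
a calculus iff $\cR\circ\cR=\cR$. The product is associative. This
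follows from the continuity of composition and the identity
$(E\comp{F_i})\comp{G_j}=E\comp{F_i\comp{G_j}}$; if the $F_i$ are defined
on different spaces, we first replace them by their images in the
disjoint union of those spaces.

\begin{definition}
A \emph{tower} is a finite product of calculi, each of which is Boolean
or has a coin.
\end{definition}

Let $\Max$ be the Boolean calculus of the operators
$X\mapsto\max_{\omega\in A}X(\omega)$ for $A\ne\emptyset$, and let $\Min$
be its dual. The likelihoods of the tower $\Prob\circ\Min$ are the
functions $B\mapsto\sum_{A\subseteq B}m(A)$, where $m$ is a probability
distribution on nonempty events. These are exactly the belief functions
\citep{Shafer}. Similarly, $\Prob\circ\Max$ gives the plausibility
functions.

\begin{theorem}\label{t:tower}\leavevmode
\begin{itemize}
\item[(a)] If $\cC$ is any calculus of type $T$, then
$\cC\circ\Prob=\cC_T$.
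\item[(b)] If $\cB$ is a Boolean calculus of type $T$, then $\cB=\cB_T$.
\item[(c)] Every tower is equal either to $\cB_T$ for some type $T$, or
to
\[ \cC_S\circ\cB_T=\cB_S\circ\Prob\circ\cB_T \]
for some types $S$ and $T$.
\end{itemize}
\end{theorem}

Part (b) is a part of the classification of \citet{Post}; we derive it
from Theorem~\ref{t:class}. Part (a) contains the representation of upper
expectations as maxima of linear ones and, up to closure, the max--min
representation of arbitrary expectations \citep{CFIL}. Its proof moves a
chance stage past another stage, an idea familiar from work on combining
probability with nondeterminism \citep{GP,GL}.

\section{The Logic}
\label{s:logic}

We use the language of FHM and HP. Propositional formulas
$\varphi,\psi,\dots$ are built from an infinite set of primitive
propositions. A \emph{basic likelihood formula} has the form
$c_1l(\varphi_1)+\dots+c_kl(\varphi_k)\ge b$, with real coefficients, and
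a \emph{likelihood formula} is a Boolean combination of basic ones. The
relations $\le$, $<$, $>$, and $=$ are abbreviations.

Let $\cR$ be a representation. An \emph{$\cR$-structure} is a triple
$(\Omega,E,\pi)$, where $E\in\cR(\Omega)$ and $\pi$ gives a truth
assignment for each state. The term $l(\varphi)$ denotes the likelihood
of the set of states at which $\varphi$ is true. Truth, satisfiability,
and validity are then defined in the obvious way.

For $\Prob$, $\Up$, and $\Prob\circ\Min$, this gives the logics of
probability, upper probability, and belief. The restriction to finite
spaces does not change these logics, since the events named in a formula
generate a finite algebra, and we can pass to its atoms. Inner measures
and belief functions satisfy the same likelihood formulas
\citep{FH91,FHM}, so $\Prob\circ\Min$ gives the logic of inner measures
as well.

To state the axioms we need one combinatorial notion. For a list
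$\vec\varphi=(\varphi_1,\dots,\varphi_k)$, let
$V(\vec\varphi)\subseteq\{0,1\}^k$ be the set of vectors of truth values
that the list takes under truth assignments. For a nonempty
$V\subseteq\{0,1\}^k$ and a type $T$, let $V^T$ be the set of
$w\in\{0,1\}^k$ with the following property:
\begin{quote}
if $I\subseteq\{j:w_j=0\}$, $J\subseteq\{j:w_j=1\}$, and
$(|I|,|J|)\in T$, then some $v\in V$ agrees with $w$ on $I\cup J$.
\end{quote}
For $V=V(\vec\varphi)$, the conclusion says that
$\bigwedge_{i\in I}\neg\varphi_i\wedge\bigwedge_{j\in J}\varphi_j$ is
propositionally satisfiable.

For types $S$ and $T$, the system $\AX(S,T)$ is as follows.
\begin{itemize}
\item[] \textbf{Taut}. Every likelihood formula that has the form of a
propositional tautology.
\item[] \textbf{MP}. Modus ponens.
\item[] \textbf{Ineq}. Every formula obtained from a Boolean combination
of linear inequalities that is valid over $\R$ by substituting terms
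$l(\varphi)$ for its variables.
\item[] \textbf{Cov}. $c_1l(\varphi_1)+\dots+c_kl(\varphi_k)\ge b$,
provided that $c$ and $b$ are integral, the shape of $c$ is in $S$, and
$c\cdot w\ge b$ for all $w\in V(\vec\varphi)^T$.
\end{itemize}
Thus the outer calculus determines which shapes are allowed, and the
inner one determines the vectors on which an inequality is tested.

If $T$ is the set of all pairs, then $\cB_T$ consists of the evaluations,
$\cC_S\circ\cB_T=\cC_S$, and $V^T=V$. We write $\AX(S)$ for the system in
this case. For upper probability, \textbf{Cov} then allows one negative
coefficient, and is essentially the cover axiom \textbf{L4} of HP. For
belief functions it allows every shape, and is a Dutch book condition of
the kind studied by \citet{Paris}.

\section{Soundness and Completeness}
\label{s:compl}

For a nonempty $V\subseteq\{0,1\}^k$, let $x_1,\dots,x_k$ be the
coordinate functions, regarded as gambles on $V$, and put
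\[ \cR[V]=\{(E(x_1),\dots,E(x_k)):E\in\cR(V)\}. \]
Then $\cR[V(\vec\varphi)]$ is exactly the set of values of
$(l(\varphi_1),\dots,l(\varphi_k))$ in $\cR$-structures. In one
direction, take the image of $E$ under the map that sends a state to its
vector of truth values. In the other, use $V(\vec\varphi)$ as the state
space, choosing for each vector a truth assignment that produces it.
These sets can be described explicitly for all towers.

\begin{proposition}\label{p:hull}
Let $V\subseteq\{0,1\}^k$ be nonempty, and let $S$ and $T$ be types.
\begin{itemize}
\item[(a)] Every inequality $c\cdot z\ge b$ that holds on $V$ and whose
shape is in $S$ holds on $\cC_S[V]$. Finitely many such inequalities,
with $c$ and $b$ integral, define $\cC_S[V]$.
\item[(b)] $z\in\cC_S[V]$ iff, for all disjoint
$I,J\subseteq\{1,\dots,k\}$ with $(|I|,|J|)\in S$, there is a
$y\in\conv V$ with $y_i\le z_i$ for $i\in I$ and $y_j\ge z_j$ for
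$j\in J$.
\item[(c)] $\cB_T[V]=\cC_T[V]\cap\{0,1\}^k=V^T$.
\item[(d)] $(\cC_S\circ\cB_T)[V]=\cC_S[V^T]$.
\end{itemize}
\end{proposition}

By Theorem~\ref{t:tower}(c), the next result covers every tower.

\begin{theorem}\label{t:compl}
$\AX(S,T)$ is sound and complete for $(\cC_S\circ\cB_T)$-structures.
The system $\AX(T)$ together with the scheme
$l(\varphi)=0\vee l(\varphi)=1$ is sound and complete for
$\cB_T$-structures.
\end{theorem}

\begin{proof}
Let $\cR=\cC_S\circ\cB_T$. The scheme \textbf{Cov} is sound by
Proposition~\ref{p:hull}(a) and (d), and the soundness of the rest is
clear. Suppose that $f$ is valid, and let $\varphi_1,\dots,\varphi_k$ be
the arguments of $l$ in $f$. Replacing $l(\varphi_j)$ by a variable $z_j$
turns $f$ into a Boolean combination $f'(z)$ of linear inequalities that
holds throughout $\cR[V(\vec\varphi)]$. By Proposition~\ref{p:hull}(a)
and (d), this set is defined by a finite conjunction $g'(z)$, each
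conjunct of which becomes an instance of \textbf{Cov} when $l(\varphi_j)$
is put for $z_j$. The conjunction $g$ of these instances is provable.
Since $g'\Rightarrow f'$ is valid over $\R$, the formula $g\Rightarrow f$
is an instance of \textbf{Ineq}. Hence $f$ is provable.

For $\cB_T$, Proposition~\ref{p:hull}(c) shows that the same argument
works if we add the conjuncts $z_j=0\vee z_j=1$ to the inequalities that
define $\cC_T[V(\vec\varphi)]$.
\end{proof}

The axioms of FHM for probability have bounded size, while the cover
axiom of HP does not. We can say exactly when this is unavoidable. Let
\textbf{Eq} be the scheme $l(\varphi)=l(\psi)$, for propositionally
equivalent $\varphi$ and $\psi$. Call the logic of a calculus
\emph{finitely axiomatizable} if it has a sound and complete system
consisting of \textbf{Taut}, \textbf{MP}, \textbf{Ineq}, \textbf{Eq}, and
the substitution instances of finitely many likelihood formulas. Here
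substitution replaces primitive propositions by propositional formulas.

\begin{theorem}\label{t:fin}
The logic of a calculus with a coin is finitely axiomatizable if and
only if the calculus is not one of $\Up$, $\Low$, $\sU_\infty$, and
$\sL_\infty$.
\end{theorem}

The obstruction that we use for $\Up$ extends the pattern of the
four-point example in HP. Irredundant inequalities for upper
probabilities are studied systematically, in the language of exact
games, by \citet{SK}. For a comparable negative result about comparative
probability, see \citet*{IIMM}.

\section{Decision Procedure}
\label{s:dec}

In this section the coefficients of formulas are integers, written in
binary.

\begin{theorem}\label{t:np}
For each fixed tower $\cR$, satisfiability in $\cR$-structures is
NP-complete. Moreover, every satisfiable formula has a model whose number
of states is polynomial in the length of the formula.
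\end{theorem}

\begin{proof}
Since $\cR$ contains the evaluations and $E(\emptyset)=0$, the formula
$l(\varphi)>0$ is satisfiable iff $\varphi$ is. So the problem is
NP-hard.

For the upper bound, let $\varphi_1,\dots,\varphi_k$ be the arguments of
$l$ in the given formula $f$. Put $V=V(\vec\varphi)$ and
$N=\{1,\dots,k\}$. We first show that, for a fixed type $T$, membership
in $V^T$ has short certificates. Let $w$ have zero set $Z$. It suffices
to give a truth assignment for each pair in a list of admissible pairs
$(I,J)$ such that every admissible pair is contained in a listed one. If
$T$ is finite, we list all admissible pairs, of which there are
polynomially many. For the type of $\sU_\infty$ we list $(Z,\emptyset)$
and the pairs with $|I|,|J|\le1$. For the type of $\Up$ we list
$(Z,\emptyset)$ and the pairs $(Z,\{j\})$ with $j\notin Z$. The dual
types are symmetric, and for the type of $\Prob$ the single pair
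$(Z,N\setminus Z)$ suffices.

If $\cR=\cB_T$, we guess a vector of $V^T$ with its certificate and check
that it satisfies $f$. This is correct by Proposition~\ref{p:hull}(c).

Otherwise $\cR=\cC_S\circ\cB_T$, and we must decide whether some
$z\in\cC_S[V^T]$ satisfies $f$. If $\cC_S=\Prob$, the condition on $z$ is
that it equal a point $y\in\conv V^T$. In the other cases we use
Proposition~\ref{p:hull}(b), which asks for a point $y\in\conv V^T$ for
each pair $(I,J)$. Again polynomially many pairs suffice: all of them if
$S$ is finite; $(N,\emptyset)$ and those with $|I|,|J|\le1$ for
$\sU_\infty$; $(N,\emptyset)$ and the pairs $(N\setminus\{j\},\{j\})$ for
$\Up$; and symmetrically for the duals. By Carath\'eodory's theorem, each
$y$ is a convex combination of at most $k+1$ vectors of $V^T$.

We guess these vectors and their certificates. We also guess truth
values for the basic subformulas of $f$ that make $f$ true. What remains
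is a system of weak and strict linear inequalities, of polynomial size,
whose unknowns are $z$ and the weights of the convex combinations. Linear
programming decides its feasibility in polynomial time, and $f$ is
satisfiable iff some guess gives a feasible system.

Finally, let $V_0\subseteq V$ consist of the polynomially many vectors
produced by the truth assignments in a successful guess. The same
certificates show that the vector satisfying $f$ lies in $\cR[V_0]$, so
$f$ has a model with state space $V_0$.
\end{proof}

The coin, closure under composition, and closure under limits are each
needed for a general theorem of this kind.

\begin{proposition}\label{p:sharp}
Each of the following collections contains continuum many families with
pairwise different sets of satisfiable formulas, and hence families
whose satisfiability problem is undecidable:
\begin{itemize}
\item[(a)] calculi without a coin that are generated by a single upper
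expectation on two states;
\item[(b)] representations lying between $\Prob$ and $\Up$;
\item[(c)] families of probability measures that contain a fair coin and
satisfy \textbf{C1} and \textbf{C2}.
\end{itemize}
\end{proposition}

Part (a) rests on the theorem of \citet{SV} that the bias of an
adversarially biased coin cannot be reduced by combining tosses. We
include a short proof of the form that we need.

\section{Conclusion}

We have determined all calculi with a coin, and shown that all towers
built from them and from Boolean calculi share one form of axiomatization
and one decision procedure. This accounts for the similarity that HP
observed among probability, inner measures, belief functions, and upper
probabilities. A calculus with a coin is determined by the sign patterns
of the linear inequalities that it preserves. Very few sets of sign
patterns are possible, and for each of them polynomially many
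probability measures suffice to witness any finite set of values.

Our positive results do not cover every representation in use. We make
no claim about possibility measures or 2-monotone capacities, or about
operators that fail \textbf{E2}. The undecidable examples in
Proposition~\ref{p:sharp}(a) use noncomputable parameters. We do not know
whether satisfiability is decidable for every calculus generated by
finitely many upper expectations, each given by finitely many rational
probability measures. If such a calculus has a coin, it is $\Prob$ or
$\Up$, so the question concerns only those that do not.

\appendix
\section{Proofs}
\label{a:proofs}

\begin{proof}[Proof of Lemma~\ref{l:types}]
Let $T$ be the type of a family. It contains $(1,1)$ and is closed
downward. We use two observations and their duals.
\begin{itemize}
\item[(i)] $\mathbf H(2,1)$ implies $\mathbf H(p,1)$ for all $p$, by
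iterating subadditivity. In particular, it implies $\mathbf H(p,0)$ for
all $p$.
\item[(ii)] $\mathbf H(3,0)$ and $\mathbf H(0,2)$ together imply all the
laws. Indeed, $\mathbf H(2,0)$ says that $E\ge E^d$ and $\mathbf H(0,2)$
says that $E\le E^d$, so $E(-X)=-E(X)$. Applying $\mathbf H(3,0)$ to
$X,Y,-X-Y$ and to their negatives shows that $E$ is additive. So $E$ is
a probability measure.
\end{itemize}
If $T$ contains neither $(2,0)$ nor $(0,2)$, it is the type listed for
$\All$. Suppose that it contains both. If it also contains a pair with
$p+q\ge3$, then it contains $(3,0)$ or $(0,3)$ by (i), and hence all
pairs by (ii). If not, it is the type listed for $\Sym$. Next suppose
that $T$ contains $(2,0)$ but not $(0,2)$. If $(2,1)\in T$, then $T$ is
the type listed for $\Up$, by (i). If not, it is the type listed for
$\sU_n$, where $n=\sup\{p:(p,0)\in T\}$. The remaining case is dual.

Now let $T$ be in the table. The laws hold for probability measures and
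are preserved by composites and limits, so $\cC_T$ is a calculus with a
coin. Composites and limits of Boolean expectations are Boolean, so
$\cB_T$ is a calculus. It remains to refute, in $\cB_T$, the law for each
minimal pair outside $T$. We use the following Boolean expectations.
\begin{itemize}
\item $\max(x_1,x_2)$ satisfies every $\mathbf H(p,1)$ and violates
$\mathbf H(0,2)$.
\item $h=\max(x_1,\min(x_2,x_3))$ satisfies every $\mathbf H(p,0)$,
because $h\ge x_1$. It violates $\mathbf H(2,1)$ on the events $\{2\}$
and $\{3\}$.
\item For $n\ge2$, let $s_n$ be the second largest of $n+1$ numbers. A
gamble $X$ exceeds $s_n(X)$ at no more than one state. Given
$X_1,\dots,X_n$, there is therefore a state $\omega$ with
$X_i(\omega)\le s_n(X_i)$ for all $i$, and $\mathbf H(n,0)$ follows. All
$n+1$ singletons are null, so $\mathbf H(n+1,0)$ fails, and by (i) so
does $\mathbf H(2,1)$. The median $s_2$ is self-dual.
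\end{itemize}
For $\Up$ we use $\max$; for $\sU_\infty$, $\max$ and $h$; for $\sU_n$,
$\max$ and $s_n$; for $\Sym$, the median; and for $\All$, $\max$ and
$\min$. The other cases are dual, and for $\Prob$ there is nothing to
refute.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:half}]
Invariance is preserved by the maps $x\mapsto ax+v$ with $a>0$ and
$v\in\R^k$, by \textbf{E2}. It is preserved by increasing unions, since
state spaces are finite, and by topological closure, since expectations
are continuous. It is also preserved by images and preimages under
coordinate projections. In particular, if $K$ is convex and invariant and
$w\in K$, then
\[ K_w=\text{the closure of }\bigcup_{n\ge1}\bigl(w+n(K-w)\bigr) \]
is invariant, because convexity makes the union increasing.

Let $K$ be nonempty, compact, convex, and invariant. Suppose first that
$K$ has an interior point. We use the fact that $K$ is the intersection
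of its tangent half-spaces \citep[Theorem~18.8]{Rock}, and prove it in
the form required. Let $z\notin K$. After a translation, $K$ contains the
closed Euclidean ball $D(0,R)$ for some $R>0$. Let
$t_0=\max\{t\ge0:tz\in K\}$, so that $t_0<1$. Choose $0<r<R$ such that
$(1-t_0)(R-r)>r$, and let $t\in[0,t_0]$ be the largest number with
$D(tz,r)\subseteq K$. By maximality, this ball contains a boundary point
$w$ of $K$. Let $H=\{x:u\cdot x\le u\cdot w\}$ be a supporting
half-space of $K$ at $w$, with $\|u\|=1$. The ball lies in $H$ and
contains $w$, so $w=tz+ru$. The dilations of the ball about $w$ cover the
interior of $H$. Thus $K_w=H$, and $H$ is invariant. Since $Ru\in K$, we
have $R\le t\,(u\cdot z)+r$, and therefore $u\cdot z\ge R-r$. Consequently
\[ u\cdot z-u\cdot w=(1-t)(u\cdot z)-r\ge(1-t_0)(R-r)-r>0 . \]
So $H$ contains $K$ and excludes $z$.

In general, let $L$ be the affine hull of $K$. It equals $K_w$ for any
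point $w$ in the relative interior of $K$, so it is invariant. Choose a
set $J$ of coordinates such that the projection $\rho_J$ maps $L$
bijectively onto $\R^J$. For $j\notin J$, the set
$\rho_{J\cup\{j\}}(L)$ is the graph of an affine function on $\R^J$, so
its preimage $L_j$ in $\R^k$ is an invariant hyperplane. We have
\[ K=\rho_J^{-1}(\rho_J(K))\cap\bigcap_{j\notin J}L_j . \]
If $J$ is empty, the first set on the right is $\R^k$. Otherwise
$\rho_J(K)$ is compact, convex, and invariant and has an interior point,
so the first case applies to it.

It remains to see that both closed half-spaces bounded by an invariant
hyperplane $\{x:c\cdot x=b\}$ are invariant. Fix $j$ with $c_j\ne0$, and
suppose that $c\cdot v^i\ge b$ for all $i$. Move each $v^i$ to a point
$\tilde v^i$ of the hyperplane by changing only its $j$th coordinate.
This coordinate moves down if $c_j>0$ and up if $c_j<0$. In both cases
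\textbf{E1} gives $c\cdot E\comp{v^i}\ge c\cdot E\comp{\tilde v^i}=b$.
For the other half-space, replace $(c,b)$ by $(-c,-b)$.
\end{proof}

For Theorem~\ref{t:tower} we need two lemmas about Boolean expectations.

\begin{lemma}\label{l:bool}
If $E$ is Boolean, then
$E(X)=\max_{A:E(A)=1}\min_{\omega\in A}X(\omega)$. Hence $E$ is
determined by its likelihoods, and belongs to both $\Max\circ\Min$ and
$\Min\circ\Max$.
\end{lemma}

\begin{proof}
Let $t$ be the right-hand side, attained at $A$. Then
$X\ge\min X+(t-\min X)1_A$, so $E(X)\ge t$. The event $B=\{X>t\}$ has
$E(B)=0$ by the definition of $t$, and $X\le t+(\max X-t)1_B$, so
$E(X)\le t$. Membership in $\Min\circ\Max$ follows by applying the
formula to $E^d$.
\end{proof}

\begin{lemma}\label{l:round}
Let $\cB$ be a Boolean calculus and $E\in(\cB\circ\Prob)(\Omega)$. There
is an $F\in\cB(\Omega)$ such that $F(A)=E(A)$ whenever
$E(A)\in\{0,1\}$.
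\end{lemma}

\begin{proof}
Let $n=|\Omega|$. Choose $G$ in $\cB$ and probability measures $\mu_i$
such that $E'=G\comp{\mu_i}$ satisfies $d(E,E')<1/n$. Choose states
$\omega_i$ with $\mu_i(\{\omega_i\})\ge1/n$, and put
$F=G\comp{\delta_{\omega_i}}$. For every event $A$,
\[ \tfrac1n1_A(\omega_i)\le\mu_i(A)\le1-\tfrac1n+\tfrac1n1_A(\omega_i). \]
Applying $G$ gives $\frac1nF(A)\le E'(A)\le1-\frac1n+\frac1nF(A)$. If
$E(A)=0$, the first inequality gives $F(A)<1$. If $E(A)=1$, the second
gives $F(A)>0$. Since $F$ is Boolean, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:tower}]
(a) We first show that $\Prob\circ\cC\subseteq\cC\circ\Prob$. Let
$F_1,\dots,F_n\in\cC(\Omega)$, and let $t_1,\dots,t_n\ge0$ sum to 1.
Define an expectation on $\Omega^n$ by
\[ G(Z)=F_1\bigl(\omega_1\mapsto F_2(\omega_2\mapsto\cdots
F_n(\omega_n\mapsto Z(\omega_1,\dots,\omega_n))\cdots)\bigr). \]
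It belongs to $\cC$ by \textbf{C1} and \textbf{C2}. For
$\vec\omega\in\Omega^n$ let
$\mu_{\vec\omega}=\sum_it_i\delta_{\omega_i}$. Applying \textbf{E2} $n$
times, from the inside out, gives
$G\comp{\mu_{\vec\omega}}(X)=\sum_it_iF_i(X)$. The inclusion follows on
taking closures. Hence
\[ (\cC\circ\Prob)\circ(\cC\circ\Prob)\subseteq
\cC\circ\cC\circ\Prob\circ\Prob=\cC\circ\Prob, \]
so $\cC\circ\Prob$ is a calculus with a coin. It lies between $\cC$ and
$\cC_T$, so its type is $T$. Now apply Theorem~\ref{t:class}.

(b) Clearly $\cB\subseteq\cB_T$. If $E$ is in $\cB_T$, then it is in
$\cB\circ\Prob$ by (a). By Lemma~\ref{l:round} it has the same
likelihoods as a member of $\cB$, and by Lemma~\ref{l:bool} it is that
member.

(c) We claim that the product of two Boolean calculi is a Boolean
calculus. If one contains the other, the product is the larger one. By
(b) and Lemma~\ref{l:types}, the Boolean calculi are ordered in the same
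way as the calculi of Table~\ref{tab}, with $\Max$ and $\Min$ in the
places of $\Up$ and $\Low$. So, up to duality, there are two kinds of
incomparable pairs.

In the first kind, one calculus contains $\Max$ and the other contains
$\Min$. By Lemma~\ref{l:bool}, their product in either order consists of
all Boolean expectations.

In the second kind, one calculus consists of the self-dual Boolean
expectations, the other contains $\Max$, and both lie in the Boolean part
of $\sU_2$. Their product lies there too. Conversely, let $E$ be a
Boolean member of $\sU_2(\Omega)$, so that $E^d\le E$. On $\Omega$ with
one extra state, define
\[ G(X,t)=\operatorname{median}\bigl(E^d(X),\,t,\,E(X)\bigr). \]
This is a self-dual Boolean expectation, and
\[ E(X)=G(X,\max X)=\max_{\omega\in\Omega}G(X,X(\omega)). \]
So the product in either order is the whole Boolean part of $\sU_2$. This
proves the claim.

By (a), $\cC_S=\cB_S\circ\Prob$, so every tower is a product of Boolean
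calculi and copies of $\Prob$. Consider the representations of the two
forms in (c). They include the calculus of evaluations, which is the
identity for $\circ$. By the claim, they are closed under multiplication
on the left by a Boolean calculus. They are closed under multiplication
on the left by $\Prob$, since $\Prob\circ\cB_T$ has the second form and
$\Prob\circ\cC_S=\cC_S$. Hence they include all towers.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:hull}]
For disjoint sets $I,J$ of coordinates, let $O_{I,J}$ be the cone of
vectors that are nonnegative on $I$, nonpositive on $J$, and zero
elsewhere. Since $S$ is closed downward, Theorem~\ref{t:ext} says that
$z\in\cC_S[V]$ iff
\begin{equation}\label{e:orth}
c\cdot z\ge\min_{v\in V}c\cdot v\quad\text{for all }c\in O_{I,J}
\end{equation}
holds whenever $(|I|,|J|)\in S$.

(a) The first assertion is now immediate. The pairs $(c,b)$ with
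$c\in O_{I,J}$ and $c\cdot v\ge b$ for all $v\in V$ form a rational
polyhedral cone, which has finitely many integral generators. The
corresponding inequalities are together equivalent to \eqref{e:orth},
and there are only finitely many pairs $(I,J)$.

(b) Fix $I$ and $J$, and let $Q$ be the set of $y\in\R^k$ with
$y_i\le z_i$ on $I$ and $y_j\ge z_j$ on $J$. By strict separation, $Q$ is
disjoint from $\conv V$ iff
$\sup_{y\in Q}c\cdot y<\min_{v\in V}c\cdot v$ for some $c$. The supremum
is $c\cdot z$ if $c\in O_{I,J}$, and is infinite otherwise. So $Q$ meets
$\conv V$ iff \eqref{e:orth} holds.

(c) The first equality follows from $\cC_T=\cB_T\circ\Prob$ and
Lemma~\ref{l:round}. For the second, apply (b) to $z=w\in\{0,1\}^k$. The
conditions $y_i\le1$ and $y_j\ge0$ are automatic, so only pairs with $w=0$
on $I$ and $w=1$ on $J$ matter. For such a pair, a convex combination of
vectors of $V$ satisfies the conditions iff every vector with positive
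weight agrees with $w$ on $I\cup J$. This gives the definition of $V^T$.

(d) Let $W=\cB_T[V]=V^T$. Given $E$ in $\cC_S$ and $F_i\in\cB_T(V)$, put
$g(i)=(F_i(x_1),\dots,F_i(x_k))\in W$. The composite $E\comp{F_i}$ and
the image of $E$ under $g$ take the same values on the coordinate
gambles. Since $\cC_S[W]$ is compact, it follows that
$(\cC_S\circ\cB_T)[V]\subseteq\cC_S[W]$. Conversely, given
$E\in\cC_S(W)$, choose for each $w\in W$ an $F_w\in\cB_T(V)$ with values
$w$, and form $E\comp{F_w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fin}]
For $\Prob$, FHM show that nonnegativity, normalization, and the scheme
$l(\varphi\wedge\psi)+l(\varphi\wedge\neg\psi)=l(\varphi)$ suffice. The
other calculi that are claimed to be finitely axiomatizable have a finite
type $S$. Let $r=\max\{p+q:(p,q)\in S\}$. By \textbf{Ineq}, we need only
derive the instances of \textbf{Cov} in $\AX(S)$ that have exactly $r$
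terms, some possibly with coefficient 0. We remove the side condition by
a standard device \citep[cf.][Lemma~2.9]{SP}. For each nonempty
$V\subseteq\{0,1\}^r$, choose formulas $\chi_1,\dots,\chi_r$ in primitive
propositions $p_1,\dots,p_r$ that define a map from $\{0,1\}^r$ onto $V$
fixing $V$ pointwise. Take as axioms the finitely many inequalities that
define $\cC_S[V]$, with $l(\chi_j)$ in place of $z_j$. These and their
substitution instances are valid. If $V(\vec\varphi)=V$, then substituting
$\vec\varphi$ for $\vec p$ turns $\chi_j$ into a formula equivalent to
$\varphi_j$. So \textbf{Eq} and \textbf{Ineq} yield every instance of
\textbf{Cov} for $\vec\varphi$.

For the negative part, it suffices to find, for each $m\ge2$, a set
function $\nu$ on some $\Omega$ such that
\begin{quote}
on any $m$ events $\nu$ agrees with some member of $\cC(\Omega)$, but no
member of $\cC(\Omega)$ agrees with $\nu$ on all events.
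\end{quote}
To see this, take a sound system given by finitely many formulas, each
with at most $m$ occurrences of $l$. Choose satisfiable, mutually
exclusive, and exhaustive formulas $\psi_\omega$ for $\omega\in\Omega$,
and let $\pi(\omega)$ satisfy $\psi_\omega$. Interpret $l$ by $\nu$. Each
substitution instance of the given formulas involves at most $m$ events,
so it is true in this interpretation. Hence every provable formula is
true in it. But the formula
$\bigwedge_{A\subseteq\Omega}
\bigl(l(\bigvee_{\omega\in A}\psi_\omega)=\nu(A)\bigr)$
is true in it as well. This formula has no $\cC$-model, since the image
of such a model in $\Omega$ would agree with $\nu$ on all events. Its
negation is therefore valid and unprovable.

For $\sU_\infty$, let $\nu$ be the likelihood function of the expectation
$s_m$ from the proof of Lemma~\ref{l:types}. It is in $\sU_m$, and for
$m$ gambles condition \eqref{e:ext} is the same for $\sU_m$ as for
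$\sU_\infty$. On the other hand, no member of $\sU_\infty$ makes all
singletons null.

For $\Up$, let $\Omega=\{0,\dots,m\}$, $B=\{1,\dots,m\}$, and
$A_i=B\setminus\{i\}$ for $i\in B$. Note that
$\sum_i1_{A_i}=(m-1)1_B$. Let $u$ be the uniform measure, let $\cP$ be
the set of probability measures $\mu$ with $\mu(A_i)\le u(A_i)$ for all
$i$, and let $\cP^*$ be its upper probability. Then $\cP^*$ agrees with
$u$ on $\emptyset$, $\Omega$, $B$, and the $A_i$. For every other event
$C$ we have $\cP^*(C)>u(C)$. If $0\in C$, move a little mass from a state
outside $C$ to $0$. If $0\notin C$, there are two states in
$B\setminus C$; take a small mass $\eta$ from each, and add $\eta$ to the
state $0$ and $\eta$ to a state of $C$. Neither change increases the mass
of any $A_i$.

Let $\nu$ agree with $\cP^*$ except that $\nu(B)=u(B)+\epsilon$, where
$\epsilon>0$ is small. Then $(m-1)\nu(B)>\sum_i\nu(A_i)$, so $\nu$ is not
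an upper probability. A collection of $m$ events omits $B$ or some $A_i$.
If it omits $B$, then $\nu$ agrees with $\cP^*$ on it. If it omits $A_i$,
let $\mu=u+\epsilon e$, where $e(0)=-1$, $e(i)=2-m$, and $e(j)=1$ for the
other states $j$. Then $\mu(B)=\nu(B)$, and $\mu(A_j)=u(A_j)$ for
$j\ne i$. For small $\epsilon$, $\mu$ is a probability measure and
$\mu(C)<\cP^*(C)$ for all the events $C$ considered above. So the upper
probability of $\cP\cup\{\mu\}$ agrees with $\nu$ on every event other
than $A_i$.

For $\sL_\infty$ and $\Low$, use the dual set functions
$A\mapsto1-\nu(\overline A)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:sharp}]
There are only countably many decidable sets, so it suffices to produce
continuum many logics in each case.

(a) For $\frac12<\alpha<1$, let
$E_\alpha(x,y)=\alpha\max(x,y)+(1-\alpha)\min(x,y)$. This is the upper
expectation of a toss whose bias lies in $[1-\alpha,\alpha]$. By the
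continuity of composition, the calculus that it generates consists of
the limits of terms built from $E_\alpha$ and evaluations. Consider the
increasing function $g(t)=t+(2\alpha-1)\min(t,1-t)$ on $[0,1]$. We claim
that
\begin{equation}\label{e:sv}
E_\alpha(g(s),g(t))\ge g\bigl((s+t)/2\bigr).
\end{equation}
If $s$ and $t$ lie on the same side of $\frac12$, then $g$ is affine
between them, and $E_\alpha$ is at least the average. Otherwise, we may
write $s=\frac12+a$ and $t=\frac12-b$ with $a,b\ge0$. The left side is
then $\alpha+2\alpha(1-\alpha)(a-b)$. The right side is
$\alpha+(1-\alpha)(a-b)$ if $a\ge b$, and $\alpha+\alpha(a-b)$ if $a<b$.
Since $1-\alpha\le2\alpha(1-\alpha)\le\alpha$, the claim follows.

Call $F$ \emph{good} if there is a probability measure $\mu$ with
$F(A)\ge g(\mu(A))$ for all $A$. Evaluations are good. By \eqref{e:sv},
if $F_1$ and $F_2$ are good, then so is $E_\alpha\comp{F_1,F_2}$, using
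the average of the two measures. By compactness, limits of good
expectations are good. Thus every member $F$ of the calculus satisfies
$\max(F(A),F(\overline A))\ge g(\frac12)=\alpha$. In particular, the
calculus does not contain $\Prob$, and so has no coin. Since $E_\alpha$
attains the bound, for rational $r$ the formula
$l(p_1)\le r\wedge l(\neg p_1)\le r$ is satisfiable iff $r\ge\alpha$. So
the logic determines $\alpha$.

(b) For $\frac12<\alpha<1$, take the upper expectations with
$E(A)+E(\overline A)\le2\alpha$ for all $A$. They form a representation
that contains $\Prob$ and $E_\alpha$. The formula
$l(p_1)+l(\neg p_1)\ge2r$ is satisfiable iff $r\le\alpha$.

(c) Let $P$ be a set of primes that contains 2. Take the probability
measures with rational values whose denominators have all their prime
factors in $P$. This family satisfies \textbf{C1} and \textbf{C2}. For a
prime $n$, the formula $n\,l(p_1)=1$ is satisfiable iff $n\in P$.
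\end{proof}

\begin{thebibliography}{99}

\bibitem[Anger and Lembcke(1985)]{AL}
Anger, B., and Lembcke, J. (1985). Infinitely subadditive capacities as
upper envelopes of measures. \emph{Zeitschrift f\"ur
Wahrscheinlichkeitstheorie und verwandte Gebiete}, 68, 403--414.

\bibitem[Chandrasekher et al.(2022)Chandrasekher, Frick, Iijima, and Le Yaouanq]{CFIL}
Chandrasekher, M., Frick, M., Iijima, R., and Le Yaouanq, Y. (2022).
Dual-self representations of ambiguity preferences.
\emph{Econometrica}, 90(3), 1029--1061.

\bibitem[Ellsberg(1961)]{Ellsberg}
Ellsberg, D. (1961). Risk, ambiguity, and the Savage axioms.
\emph{Quarterly Journal of Economics}, 75, 643--669.

\bibitem[Fagin and Halpern(1991)]{FH91}
Fagin, R., and Halpern, J.~Y. (1991). Uncertainty, belief, and
probability. \emph{Computational Intelligence}, 7(3), 160--173.

\bibitem[Fagin et al.(1990)Fagin, Halpern, and Megiddo]{FHM}
Fagin, R., Halpern, J.~Y., and Megiddo, N. (1990). A logic for reasoning
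about probabilities. \emph{Information and Computation}, 87, 78--128.

\bibitem[Geiger(1968)]{Geiger}
Geiger, D. (1968). Closed systems of functions and predicates.
\emph{Pacific Journal of Mathematics}, 27, 95--100.

\bibitem[Ghirardato et al.(2004)Ghirardato, Maccheroni, and Marinacci]{GMM}
Ghirardato, P., Maccheroni, F., and Marinacci, M. (2004).
Differentiating ambiguity and ambiguity attitude. \emph{Journal of
Economic Theory}, 118, 133--173.

\bibitem[Goubault-Larrecq(2024)]{GL}
Goubault-Larrecq, J. (2024). Weak distributive laws between monads of
continuous valuations and of non-deterministic choice. arXiv:2408.15977.

\bibitem[Goy and Petri\c{s}an(2020)]{GP}
Goy, A., and Petri\c{s}an, D. (2020). Combining probabilistic and
non-deterministic choice via weak distributive laws. In \emph{Proc.\
LICS 2020}.

\bibitem[Halpern and Pucella(2002)]{HP02}
Halpern, J.~Y., and Pucella, R. (2002). A logic for reasoning about
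upper probabilities. \emph{Journal of Artificial Intelligence Research},
17, 57--81.

\bibitem[Halpern and Pucella(2007)]{HP07}
Halpern, J.~Y., and Pucella, R. (2007). Characterizing and reasoning
about probabilistic and non-probabilistic expectation. \emph{Journal of
the ACM}, 54(3).

\bibitem[Huber(1981)]{Huber}
Huber, P.~J. (1981). \emph{Robust Statistics}. Wiley.

\bibitem[Ibeling et al.(2023)Ibeling, Icard, Mierzewski, and Moss\'e]{IIMM}
Ibeling, D., Icard, T., Mierzewski, K., and Moss\'e, M. (2023). Probing
the quantitative-qualitative divide in probabilistic reasoning.
arXiv:2307.05659.

\bibitem[Meyer(2024)]{Meyer}
Meyer, S. (2024). Infinitary primitive positive definability over the
real numbers with convex relations. arXiv:2405.09433.

\bibitem[Paris(2001)]{Paris}
Paris, J.~B. (2001). A note on the Dutch book method. In \emph{Proc.\
ISIPTA 2001}.

\bibitem[Pelessoni and Vicig(2015)]{PV}
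Pelessoni, R., and Vicig, P. (2015). Weak consistency for imprecise
conditional previsions. In \emph{Proc.\ ISIPTA 2015}.

\bibitem[Post(1941)]{Post}
Post, E.~L. (1941). \emph{The Two-Valued Iterative Systems of
Mathematical Logic}. Princeton University Press.

\bibitem[Rockafellar(1970)]{Rock}
Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University
Press.

\bibitem[Santha and Vazirani(1986)]{SV}
Santha, M., and Vazirani, U.~V. (1986). Generating quasi-random sequences
from semi-random sources. \emph{Journal of Computer and System
Sciences}, 33, 75--87.

\bibitem[Sarin and Wakker(1998)]{SW}
Sarin, R., and Wakker, P.~P. (1998). Dynamic choice and nonexpected
utility. \emph{Journal of Risk and Uncertainty}, 17, 87--119.

\bibitem[Schr\"oder and Pattinson(2008)]{SP}
Schr\"oder, L., and Pattinson, D. (2008). Shallow models for
non-iterative modal logics. arXiv:0802.0116.

\bibitem[Shafer(1976)]{Shafer}
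Shafer, G. (1976). \emph{A Mathematical Theory of Evidence}. Princeton
University Press.

\bibitem[Studen\'y and Kratochv\'il(2022)]{SK}
Studen\'y, M., and Kratochv\'il, V. (2022). Facets of the cone of exact
games. \emph{Mathematical Methods of Operations Research}, 95, 35--80.

\bibitem[Walley(1991)]{Walley}
Walley, P. (1991). \emph{Statistical Reasoning with Imprecise
Probabilities}. Chapman and Hall.

\end{thebibliography}

\end{document}
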